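# Thompson Sampling Determines the Minimax Regret of Reinforcement Learning against Adaptive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax duality reduces upper bounds on the regret of a robust agent to the analysis of Thompson sampling. We prove a converse. We consider episodic reinforcement learning against an adaptive environment that chooses the rewards freely and chooses each transition from a given convex set, so the dynamics may be known, partly known or unknown. For every policy class, horizon and number of episodes $T$, the minimax regret is within a factor of three of an information capacity. This capacity is the largest total variation that can accumulate between the trajectories of a hidden target policy and those of Thompson sampling. Earlier general characterizations lose a factor that grows with the logarithm of the number of policies or models. When the dynamics are known, the capacity and the minimax regret differ by $o(\sqrt T)$, so the leading constant is determined as well. As applications, we obtain a Rényi entropy formula for the minimax regret and a direct sum theorem.

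## I. Introduction

A robust agent must do well in every environment that it may face, and the best guarantee available to it is the minimax regret. A productive way to bound this quantity has three steps: exchange the minimum and the maximum, let the agent run Thompson sampling, and bound its Bayesian regret by information-theoretic quantities [2]–[4]. Bongole, Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [1], building on [5], carry this out for Markov decision processes (MDPs). They bound the minimax regret by a sum of distances between the law of what the optimal policy sees and the law of what Thompson sampling sees. This leaves open whether such a sum *characterizes* the minimax regret.

The known general converses have gaps. The decision-estimation coefficient gives upper and lower bounds separated by the logarithm of the number of models [6] or, against an adversary, of the number of policies [7]. A refinement replaces this term by the logarithm of a fractional covering number [8]. For rich classes these terms can be polynomial in $T$. A generalized information ratio determines the exponent of $T$ in finite-action games [9], but not the dependence on the size of the problem. For known dynamics, Eldowa et al. [10] give an upper bound through a $\chi^2$ capacity and nearly match it for particular policy classes. Zimmert and Lattimore [11] transfer guarantees from mirror descent to a variant of Thompson sampling, and Xu [12] studies information complexity through Bellman recursions.

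With full information, more is known. Sequential Rademacher complexity characterizes the minimax regret of supervised learning with absolute loss up to a constant [13]. With few experts, probability matching against the worst adversary is optimal [14]. In reinforcement learning (RL) there is a further obstacle: the agent decides what it observes, and it may explore far more cleverly than Thompson sampling.

We show that an adaptive environment can cancel this advantage by charging the agent for the information it collects. Our contributions are the following. (i) We define a variation capacity and prove that it lies between the minimax regret and three times the minimax regret, for every policy class and every $T$. (ii) For known dynamics, we prove that the two are asymptotically equal. (iii) We deduce that Thompson sampling has Bayesian regret at most three times the minimax regret under every prior, and that playing policies outside the class gains at most a factor of three. (iv) We evaluate the capacity for unrestricted policies, prove a direct sum theorem, and treat additive Markov rewards.

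The converse uses both the adaptivity of the environment and its freedom to choose rewards. We do not characterize the regret for stationary or oblivious environments, for which only our upper bounds apply.

Several tools are borrowed. Concave value functions and the variation of posterior martingales come from repeated games [15], [16]. Making the agent indifferent among its actions is used in [14]. Our decoy episodes are related to the tangent sequences of [13].

## II. Notation and Preliminaries

We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $x_+=\max\{x,0\}$, and $\mathrm{TV}(P,Q)=\sum_z (Q(z)-P(z))_+$. The Euclidean norm is $\|\cdot\|$, the coordinatewise product is $\odot$, and $|w|$ is the sum of the coordinates of a nonnegative vector $w$.

We use three published facts.

- **Minimax theorem** [17]. Let $\mathcal X$ be compact and convex, let $\mathcal Y$ be convex, and let $f$ be affine in each variable and continuous in $x$. Then $\min_x\sup_y f=\sup_y\min_x f$.
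- **Bandit lower bound** [18, Theorem 5.1]. The minimax regret of the adversarial bandit with $K\ge2$ arms, binary rewards and $n$ rounds is at least $\frac1{20}\min\{n,\sqrt{Kn}\}$.
- **Binomial median** [19]. A binomial variable $N$ satisfies $\mathbb P(N\ge\lfloor \mathbb EN\rfloor)\ge\frac12$.

## III. Model and Definitions

An episode has $H$ stages, with finite state and action sets $\mathcal S$ and $\mathcal A$. A *node* is a sequence $u_h=(s_1,a_1,\dots,s_h,a_h)$ with $0\le h\le H$. Nodes of length $H$ are *paths*, and they form the set $\mathcal U$. An *outcome* $z=(u_H,y)$ is a path followed by a reward $y\in\{0,1\}$. For each node $u$ that is not a path, a nonempty convex set $\mathcal K(u)\subseteq\Delta(\mathcal S)$ is given.

**Definition 1 (Models and Policies).** A model $m$ assigns a next-state law $m(\cdot|u)\in\mathcal K(u)$ to each node that is not a path, and an arbitrary reward law $m(\cdot|u)$ to each path. The set of models is $\mathcal M$. A policy $\pi$ assigns a law of $a_h$ to each $(u_{h-1},s_h)$.

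Singletons $\mathcal K(u)$ give known dynamics, and $\mathcal K(u)=\Delta(\mathcal S)$ gives unknown dynamics. Uncertainty sets that depend on the last state and action give robust MDPs. The case $H=1$ gives contextual bandits.

For an initial segment $b$ of an outcome, $m(b)$ denotes the product of the model's probabilities along $b$, and $\pi(b)$ the product of the policy's probabilities. The outcome has law $m(z)\pi(z)$, and the utility is
$$J(m,\pi)=\sum_{z=(u,y)}m(z)\pi(z)\,y .$$
We identify $m$ with the vector $(m(z))_z$. Then $\mathcal M$ is convex, because each kernel of a mixture is a convex combination of the kernels of its components.

In episode $t=1,\dots,T$, the agent chooses a policy $\sigma_t$ and the environment $\theta$ chooses a model $M_t$. Each uses the past outcomes and private randomness. Both then observe the outcome $Z_t$, whose reward is $Y_t$. The agent competes with a finite class $\mathcal P$ of policies.

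**Definition 2 (Minimax Regret).** The minimax regret is
$$\mathfrak M_T=\inf_{\text{agent}}\ \sup_{\theta,\ \pi\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(J(M_t,\pi)-Y_t\big).$$
We write $\mathfrak M_T^{\rm pr}$ when the agent must be *proper*, meaning that $\sigma_t\in\mathcal P$ for all $t$.

A prior is a finitely supported law of a pair $(\theta,U)$, where $\theta$ is a deterministic environment and $U\in\mathcal P$ is the *target*. Thompson sampling draws $\sigma_t$ from the conditional law of $U$ given the past outcomes.

**Definition 3 (Worst-case Regret of Thompson Sampling).** $\mathfrak T_T$ is the supremum over priors of $\mathbb E\sum_t(J(M_t,U)-Y_t)$ under Thompson sampling.

The next quantity involves no optimization over agents.

**Definition 4 (Variation Capacity).** A *Thompson process* consists of a finite probability space with a filtration $(\mathscr F_t)_{t\le T+1}$, a target $U\in\mathcal P$, models $M_t\in\mathcal M$, and $\mathscr F_{t+1}$-measurable outcomes $Z_t$, such that
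$$\mathbb P(Z_t=z\mid\mathscr F_t,U,M_t)=M_t(z)\mu_t(z),\qquad \mu_t(z):=\mathbb E[U(z)\mid\mathscr F_t].$$
Put $\bar m_t=\mathbb E[M_t\mid\mathscr F_t]$. The conditional outcome laws of the target and of Thompson sampling are
$$Q_t^\star(z)=\mathbb E[M_t(z)U(z)\mid\mathscr F_t],\qquad Q_t(z)=\bar m_t(z)\mu_t(z).$$
Let $\delta_t=\mathrm{TV}(Q_t^\star,Q_t)$. The variation capacity is the supremum over Thompson processes
$$\mathfrak V_T=\sup\ \sum_{t=1}^T\mathbb E\,\delta_t .$$

This sum has the form of the Wasserstein bound of [1, Theorem 2] for the discrete metric, except that both laws are conditioned on the agent's information. It measures how much each outcome lowers the posterior probability that the target would have taken the same actions.

**Proposition 1.** *Let $\mu_t^+=\mathbb E[U\mid\mathscr F_t,Z_t]$. Then*
$$\delta_t=\mathbb E\Big[\Big(1-\frac{\mu_t^+(Z_t)}{\mu_t(Z_t)}\Big)_+\,\Big|\,\mathscr F_t\Big].$$
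*Moreover, $\mathfrak M_T\le\mathfrak M_T^{\rm pr}\le\mathfrak T_T\le\mathfrak V_T$.*

*Proof.* On $\{Z_t=z\}$, Bayes' rule gives $\mu_t^+(z)/\mu_t(z)=Q_t^\star(z)/Q_t(z)$, which proves the identity.

There are finitely many deterministic proper agents. By the minimax theorem, $\mathfrak M_T^{\rm pr}$ is therefore the supremum over priors of the least Bayesian regret of a proper agent. This is at most $\mathfrak T_T$. Under any prior, Thompson sampling generates a Thompson process, and its conditional regret in episode $t$ is $Q_t^\star(y=1)-Q_t(y=1)\le\delta_t$. ∎

## IV. Minimax Theorems

We now show that the inequalities of Proposition 1 can be reversed.

### A. A characterization for every number of episodes

**Theorem 1.** *For all $\mathcal S,\mathcal A,H,\mathcal K,\mathcal P$ and $T$,*
$$\mathfrak M_T\le\mathfrak M_T^{\rm pr}\le\mathfrak T_T\le\mathfrak V_T\le3\,\mathfrak M_T .$$

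The proof uses an auxiliary game. A target $U\sim p\in\Delta(\mathcal P)$ is shown to the environment only. Before and after each episode, the environment may also send the agent a finitely valued signal. Let $G_n(p)$ be the supremum over such environments of the least expected regret against $U$ that an agent can achieve in $n$ episodes.

**Lemma 1.** *The function $G_n$ is concave, and $0\le G_n\le\mathfrak M_n$. Moreover, fix any rule for drawing a model $M$ given $U$ and sending a signal after the episode. If $p'$ is the posterior of $U$ given the outcome and the signal, then*
$$G_{n+1}(p)\ge\inf_\sigma\ \mathbb E_\sigma\big[J(M,U)-Y+G_n(p')\big].\tag{1}$$

*Proof.* Zero rewards give $G_n\ge0$. A minimax agent can ignore the signals, so $G_n\le\mathfrak M_n$.

If $p=\lambda p^1+(1-\lambda)p^2$, the environment can send a signal under which the posterior is $p^1$ or $p^2$, with probabilities $\lambda$ and $1-\lambda$. It can then play almost optimally for that posterior. This proves concavity.

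For (1), note that $p'$ is a function of the outcome and the signal that does not depend on $\sigma$. The environment can therefore continue almost optimally for $p'$. ∎

The main step converts an episode that is costly for Thompson sampling into one that is costly for every agent.

**Lemma 2.** *Fix $p\in\Delta(\mathcal P)$ and a model $m_\pi$ for each $\pi\in\mathcal P$. Put*
$$\bar m=\sum_\pi p(\pi)m_\pi,\qquad Q(z)=\bar m(z)\sum_\pi p(\pi)\pi(z),\qquad Q^\star(z)=\sum_\pi p(\pi)m_\pi(z)\pi(z).$$
*For each initial segment $b$ with $\bar m(b)>0$, put $p_b(\pi)=p(\pi)m_\pi(b)/\bar m(b)$. Then*
$$\mathrm{TV}(Q^\star,Q)\le3\Big(G_{n+1}(p)-\sum_zQ(z)G_n(p_z)\Big).$$

*Proof.* Write $G=G_n$ and $\delta=\mathrm{TV}(Q^\star,Q)$.

*Pricing the information.* At a node $u$, let $s$ range over the possible next symbols, which are states or rewards. Define
$$v(u)=G(p_u)-\sum_s\bar m(s|u)\,G(p_{us}),$$
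with $v(u)=0$ if $\bar m(u)=0$. By concavity, $v\ge0$. Let $c(z)=\sum_{h=0}^Hv(u_h)$ be the sum over the nodes of $z$. Appending an action to $b$ does not change $p_b$, so telescoping gives
$$D:=\mathbb E_Q\,c=G(p)-\sum_zQ(z)G(p_z).\tag{2}$$

*Capping the price.* Call $u_h$ *open* if $\sum_{j\le h}v(u_j)\le1$, and *closed* otherwise. Descendants of closed nodes are closed. Let $\tilde m_\pi\in\mathcal M$ use the kernel of $m_\pi$ at open nodes and the kernel of $\bar m$ at closed nodes. Let $\tilde c(z)\in[0,1]$ be the sum of $v$ over the open nodes of $z$.

If $u$ is the first closed node of $z$, then $\tilde m_\pi(z)=m_\pi(u)\bar m(z)/\bar m(u)$. If $z$ has no closed node, then $\tilde m_\pi(z)=m_\pi(z)$. Hence $\sum_\pi p(\pi)\tilde m_\pi=\bar m$. The posterior $\tilde p_z$ under the new models is $p_u$ in the first case and $p_z$ in the second. Telescoping again gives, for every policy $\sigma$,
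$$\mathbb E_{\bar m\sigma}\,G(\tilde p_Z)=G(p)-\mathbb E_{\bar m\sigma}\,\tilde c(Z).\tag{3}$$

*A test that survives the cap.* Put $f(z)=0$ if $c(z)\le1$ and $Q(z)>Q^\star(z)$. Put $f(z)=1$ otherwise. Let $\tilde Q^\star(z)=\sum_\pi p(\pi)\tilde m_\pi(z)\pi(z)$. Since $\tilde Q^\star=Q^\star$ on $\{c\le1\}$, Markov's inequality gives
$$\mathbb E_{\tilde Q^\star}f-\mathbb E_Qf=\sum_{z:\,c(z)\le1}\big(Q(z)-Q^\star(z)\big)_+\ge\delta-Q(c>1)\ge\delta-D.\tag{4}$$

*The episode.* The environment privately chooses one of two branches, independently of $U$.

- With probability $\frac13$ the episode is *genuine*. A virtual outcome $z$ is generated by $\tilde m_U$, and the reward paid has mean $f(z)$.
- With probability $\frac23$ the episode is a *decoy*. A virtual outcome $z$ is generated by $\bar m$, and the reward paid has mean $g(z)=1-\frac12f(z)-\frac12\tilde c(z)\in[0,1]$.

The states of $z$ are the actual states. Only its last bit is virtual. The environment draws this bit in advance for every path, so the episode is governed by a model $M\in\mathcal M$. Afterwards it reveals the branch and the virtual bit of the path taken. The posterior is then $\tilde p_z$ in a genuine episode and $p$ in a decoy.

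Under any policy $\sigma$, the virtual outcome has law $\bar m\sigma$ in both branches. Therefore
$$\mathbb E_\sigma Y=\mathbb E_{\bar m\sigma}\big[\tfrac13f+\tfrac23g\big]=\tfrac23-\tfrac13\mathbb E_{\bar m\sigma}\tilde c .$$
By (3), $\mathbb E_\sigma G(p')=G(p)-\frac13\mathbb E_{\bar m\sigma}\tilde c$. Thus the agent pays exactly for what it learns:
$$\mathbb E_\sigma[G(p')-Y]=G(p)-\tfrac23\qquad\text{for every }\sigma.$$

The target's virtual outcome has law $\tilde Q^\star$ in a genuine episode and law $Q$ in a decoy. By (4) and $\tilde c\le c$,
$$\mathbb EJ(M,U)=\tfrac23+\tfrac13\big(\mathbb E_{\tilde Q^\star}f-\mathbb E_Qf\big)-\tfrac13\mathbb E_Q\tilde c\ \ge\ \tfrac23+\tfrac13(\delta-2D).$$
Now (1) gives $G_{n+1}(p)\ge G(p)+\frac13(\delta-2D)\ge G(p)-D+\frac13\delta$. The claim follows from (2). ∎

*Proof of Theorem 1.* By Proposition 1, only the last inequality remains. Take a Thompson process, and let $p_t$ be the law of $U$ given $\mathscr F_t$. Apply Lemma 2 with $p=p_t$, $m_\pi=\mathbb E[M_t\mid\mathscr F_t,U=\pi]$ and $n=T-t$.

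Then $p_z$ is the law of $U$ given $\mathscr F_t$ and $Z_t=z$. By concavity, conditioning further on $\mathscr F_{t+1}$ can only lower the expectation of $G_n$. Hence
$$\mathbb E\delta_t\le3\big(\mathbb EG_{T-t+1}(p_t)-\mathbb EG_{T-t}(p_{t+1})\big).$$
The sum over $t$ is at most $3\,\mathbb EG_T(p_1)\le3\,\mathfrak M_T$. ∎

**Corollary 1.** *Suppose that some agent guarantees regret at most $R$. Then Thompson sampling has Bayesian regret at most $3R$ under every prior, and some proper agent guarantees regret at most $3R$.*

*Remark.* The bounds $\mathfrak M_T\le\mathfrak V_T\le3\mathfrak M_T$ also hold for infinite $\mathcal S$ and $\mathcal P$, provided that the laws in each $\mathcal K(u)$ have finite support. Represent an agent by the products of its action probabilities along all histories. These vectors form a convex set that is compact in the product topology. The regret against a deterministic environment is affine in finitely many coordinates, so the minimax theorem still applies. The converse involves only the finitely many states and policies of one Thompson process.

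### B. Exact asymptotics for known dynamics

**Theorem 2.** *Fix $\mathcal S,\mathcal A,H$ and $\mathcal P$, and let every $\mathcal K(u)$ be a singleton. Then, as $T\to\infty$,*
$$\mathfrak V_T-\mathfrak M_T=o(\sqrt T).$$
*If two policies of $\mathcal P$ induce different path laws, then $\mathfrak M_T\sim\mathfrak T_T\sim\mathfrak V_T$.*

We first bound the contribution of a single path, using the square-root potential of [4]. The lemma holds for arbitrary $\mathcal K$. Write $\delta_t(u)=\sum_y(Q_t(u,y)-Q_t^\star(u,y))_+$, so that $\delta_t=\sum_{u\in\mathcal U}\delta_t(u)$. Put $\mu_0=\mathbb EU$.

**Lemma 3.** *For every Thompson process, path $u$, and $\mathscr F_t$-measurable $\chi_t\in\{0,1\}$,*
$$\mathbb E\sum_t\chi_t\delta_t(u)\le\Big(8\sqrt{\mu_0(u)}\ \mathbb E\sum_t\chi_t\bar m_t(u)\sqrt{\mu_t(u)}\Big)^{1/2}.$$

*Proof.* Condition on $\mathscr F_t$. If $\bar m_t(u)\mu_t(u)=0$, then $\delta_t(u)=0$. Otherwise $\xi=\mu_t^+(u)/\mu_t(u)$ has mean one, so
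$$1-\mathbb E\sqrt\xi=\tfrac12\mathbb E(1-\sqrt\xi)^2\ge\tfrac18\mathbb E(1-\xi)_+^2\ge\frac{\delta_t(u)^2}{8\,\bar m_t(u)\mu_t(u)}.$$
The last step is Cauchy–Schwarz applied to $\delta_t(u)=\mathbb E[(1-\xi)_+\mathbf 1\{\text{the path is }u\}]$.

The supermartingale $\sqrt{\mu_t(u)}$ therefore decreases in conditional mean by at least $\delta_t(u)^2/(8\bar m_t(u)\sqrt{\mu_t(u)})$. The expected sum of these decreases is at most $\sqrt{\mu_0(u)}$. A second application of Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2.* Fix a small $\zeta>0$. Constants $C$ depend only on $|\mathcal P|$ and $|\mathcal U|$. Constants in $O(\cdot)$ may also depend on $\zeta$.

Let $\nu(u)\in[0,1]^{\mathcal P}$ list the probabilities of the path $u$ under the policies. Extend $G_n$ to nonnegative vectors by $G_n(w)=|w|\,G_n(w/|w|)$. The extension is concave. By Lemma 3 and Proposition 1, $0\le G_n(w)\le C\sqrt T\,|w|$ for $n\le T$. Define
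$$q_w(u)=\frac{\langle\nu(u),w\rangle}{|w|},\qquad D_G(w,e)=G(w)-\tfrac12G(w+e)-\tfrac12G(w-e).$$

*Step 1: weak signals can be priced almost without loss.* Let $w>0$ and $0<\eta\le\frac14$. Let the vectors $e_u$ satisfy $-\eta w\le e_u\le\eta w$. We claim that
$$G_{n+1}(w)-G_n(w)\ge\sum_u\Big[\big(\tfrac12-2\eta\big)\big|\langle\nu(u)-q_w(u)\mathbf 1,e_u\rangle\big|-q_w(u)D_{G_n}(w,e_u)\Big].\tag{5}$$

By homogeneity assume $|w|=1$. Change the signs of the $e_u$ so that the inner products are nonnegative. Each inner product is at most $2\eta q_w(u)$, so a term with $D_u:=D_{G_n}(w,e_u)>\eta$ is nonpositive. We replace $e_u$ by zero in such terms, and may then assume $0\le D_u\le\eta$.

On path $u$, draw a sign $\omega$ with $\mathbb E[\omega\mid U=\pi]=e_u(\pi)/w(\pi)$. Pay a reward of mean
$$\tfrac12+\big(\tfrac12-2\eta\big)(\omega-\mathbb E\omega)-D_u\in[0,1],$$
and reveal $\omega$. On every path, $\mathbb E[G_n(p')-Y]=G_n(w)-\frac12$. The target earns $\frac12$ plus the right side of (5). Thus (1) proves (5).

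*Step 2: rare paths and strong signals are negligible.* Take a Thompson process and an episode $t$, and write $p=p_t$. Let $x_\pi(u)$ be the mean reward on $u$ given $\mathscr F_t$ and $U=\pi$. Let $\bar x(u)$ be its average under $p$, and put $d_u(\pi)=p(\pi)(x_\pi(u)-\bar x(u))$.

The coordinates of $d_u$ sum to zero, and $\delta_t(u)=|\langle\nu(u),d_u\rangle|$. On path $u$, the reward moves the posterior to $p+d_u/\bar x(u)$ or to $p-d_u/(1-\bar x(u))$.

Call $(t,u)$ *regular* if $q_p(u)\ge\zeta$ and $\|d_u\|\le\zeta^{-2}/\sqrt T$. By Lemma 3, pairs with $q_p(u)<\zeta$ contribute at most $C\zeta^{1/4}\sqrt T$ to $\mathbb E\sum_t\delta_t$. Orthogonality of the increments of the posterior gives $\mathbb E\sum_{t,u}q_p(u)\|d_u\|^2\le\frac14$. For the other irregular pairs, $\delta_t(u)\le C\zeta\sqrt T\,q_p(u)\|d_u\|^2$, so they contribute at most $C\zeta\sqrt T$.

*Step 3: smoothing.* We mollify the value function, as in the numerical analysis of Bellman equations [20]. Let $\varepsilon=\zeta^3$. Let $a\in\mathbb R^{\mathcal P}$ have independent coordinates with a smooth density supported in $[1-\varepsilon,1+\varepsilon]$. Put
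$$F_n(w)=\mathbb E\,G_n(a\odot w),\qquad\Psi_n(p)=F_n(p+\varepsilon\mathbf 1).$$
Both functions are concave. After a change of variables, derivatives of $F_n$ fall on the density of $a$. Its third derivatives on $[\varepsilon/2,2]^{\mathcal P}$ are therefore $O(\sqrt T)$, uniformly in $n\le T$.

Put $n=T-t$, $w=p+\varepsilon\mathbf 1$ and $B(e)=-e^\top\nabla^2F_n(w)e\ge0$. Let $L_u\ge0$ be the expected decrease of $\Psi_n$ caused by observing the reward on path $u$.

Suppose that $(t,u)$ is regular. Replace the reward by a fair coin with probability $\zeta$. By concavity, this can only reduce the expected decrease. It changes $d_u$ to $(1-\zeta)d_u$ and the mean reward to some $x'\in[\zeta/2,1-\zeta/2]$. Taylor's formula gives
$$L_u\ge\frac{(1-\zeta)^2B(d_u)}{2x'(1-x')}-O(1/T)\ge2(1-\zeta)^2B(d_u)-O(1/T).$$
Set $e_u=2(1-2\zeta)d_u$ for regular pairs, and $e_u=0$ otherwise. For regular pairs, $D_{F_n}(w,e_u)=2(1-2\zeta)^2B(d_u)+O(1/T)$. Hence
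$$(1+\zeta)D_{F_n}(w,e_u)\le L_u+O(1/T).\tag{6}$$

Apply (5) to $a\odot w$ and $a\odot e_u$, with $\eta=O(T^{-1/2})$. For small $\zeta$ and regular pairs,
$$q_{a\odot w}(u)\le q_p(u)+C\varepsilon\le(1+\zeta)q_p(u).$$
Since $e_u$ sums to zero, the inner product in (5) differs from $\langle\nu(u),e_u\rangle$ by at most $C\varepsilon\|e_u\|\le C\zeta/\sqrt T$. Averaging over $a$ and using (6), we obtain
$$(1-4\eta)(1-2\zeta)\sum_{u:\,(t,u)\text{ regular}}\delta_t(u)\le\Psi_{n+1}(p)-\Psi_n(p)+\sum_uq_p(u)L_u+\frac{C\zeta}{\sqrt T}+O(1/T).$$

By concavity, $\Psi_n(p)-\sum_uq_p(u)L_u\ge\mathbb E[\Psi_n(p_{t+1})\mid\mathscr F_t]$, so these inequalities telescope. Also $\Psi_0=0$ and $\Psi_T\le(1+C\varepsilon)\mathfrak M_T$. Together with Step 2, this gives
$$\mathfrak V_T\le\mathfrak M_T+C\zeta^{1/4}\sqrt T+O(1).$$
Since $\zeta$ is arbitrary, the first claim follows.

For the second claim, let $U$ be uniform on two policies whose probabilities of a path $u$ differ by $\gamma>0$. Let the mean reward on $u$ be $\frac12\pm\frac1{4\sqrt T}$ according to $U$, and let it be zero elsewhere. If $\lambda_t$ is the posterior probability of the first policy, then $\delta_t=\gamma\lambda_t(1-\lambda_t)/(2\sqrt T)$. Each increment of $\lambda_t$ has variance at most $1/(12T)$, so $\mathbb E\lambda_t(1-\lambda_t)\ge\frac16$. Hence $\mathfrak V_T\ge\gamma\sqrt T/12$, and the error $o(\sqrt T)$ is of lower order. ∎

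## V. Explicit Bounds on Minimax Regret

By Theorem 1, a lower bound for all agents follows from exhibiting one Thompson process. Such processes can be run side by side.

**Lemma 4.** *Suppose that the outcomes can be written as pairs $(x,z)$, where $z$ is an outcome of a component problem $(\mathcal M^x,\mathcal P^x)$. Let $\alpha$ be a fixed vector and $\beta$ a finitely valued random vector. Suppose that*
$$\big(\alpha(x)m^x(z)\big)\in\mathcal M\quad\text{and}\quad\big(\beta(x)\pi^x(z)\big)\in\mathcal P$$
*whenever all $m^x\in\mathcal M^x$ and all $\pi^x\in\mathcal P^x$. Let $\rho(x)=\alpha(x)\mathbb E\beta(x)$ and $N_x\sim\mathrm{Bin}(T,\rho(x))$. Then, for all integers $n_x\ge0$,*
$$\mathfrak V_T\ge\sum_x\mathbb P(N_x\ge n_x)\,\mathfrak V^x_{n_x}.$$

*Proof.* Take independent, almost optimal Thompson processes of lengths $n_x$, with targets $U^x$. Extend each by episodes with a fixed model. Draw $\beta$ independently, never reveal it, and set $U(x,z)=\beta(x)U^x(z)$.

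In each episode, use the current model of every component. Select $x\sim\rho$ independently of everything else, and advance only that component. This is a Thompson process, and $\delta_t=\sum_x\rho(x)\delta^x$, where $\delta^x$ is the current variation of component $x$.

Thus $\mathbb E\sum_t\delta_t$ is the expected sum of the variations of the component episodes that are played. The number played in component $x$ has the law of $N_x$ and is independent of that component. ∎

### A. Unrestricted policies

Let $\mathcal Q$ be the set of path laws $m(u)\sigma(u)$ over all models and policies. It is convex, for the same reason as $\mathcal M$. Define
$$\mathfrak C_T=\sup_{q\in\mathcal Q}\ \sum_{u\in\mathcal U}\varphi\big(Tq(u)\big),\qquad\varphi(r)=\min\{r,\sqrt r\}.$$

**Theorem 3.** *Let $|\mathcal A|\ge2$, and let $\mathcal P$ be the class of all deterministic policies. For every $\mathcal K$ and $T$,*
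$$\mathfrak C_T/240\le\mathfrak M_T\le\sqrt8\,\mathfrak C_T .$$

*Proof.* For a Thompson process, put
$$q'=\frac{\mu_0}T\,\mathbb E\sum_t\bar m_t,\qquad q''=\frac1T\,\mathbb E\sum_t\bar m_t\mu_t,\qquad q=\frac{q'+q''}2 .$$
All three lie in $\mathcal Q$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb E\sum_t\delta_t(u)\le\big(8T\sqrt{q'(u)q''(u)}\big)^{1/2}\le\sqrt{8Tq(u)} .$$
Also $\mathbb E\sum_t\delta_t(u)\le Tq''(u)\le2Tq(u)$. Summing over $u$ proves the upper bound.

For the lower bound, fix $q=m\sigma$. Let $x=(u_{H-1},s_H)$ range over the last decision points, and let $\rho(x)$ be the probability of $x$ under $q$. Put $\psi(r)=\min\{r,\sqrt{|\mathcal A|r}\}$. Concavity of $\varphi$ gives $\sum_a\varphi(Tq(x,a))\le\psi(T\rho(x))$.

Let $\mathcal P'$ consist of the policies that follow $\sigma$ before stage $H$ and are deterministic at stage $H$. They are mixtures of members of $\mathcal P$, so $\mathfrak M_T\ge\mathfrak M_T(\mathcal P')\ge\mathfrak V_T(\mathcal P')/3$.

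Apply Lemma 4 with $\alpha=m$, $\beta=\sigma$, an $|\mathcal A|$-armed bandit at each $x$, and $n_x=\max\{1,\lfloor T\rho(x)\rfloor\}$. We have $\mathfrak V^x_{n_x}\ge\psi(n_x)/20$ and $\mathbb P(N_x\ge n_x)\ge\frac12\min\{1,T\rho(x)\}$. Therefore $\mathfrak V_T(\mathcal P')\ge\sum_x\psi(T\rho(x))/80$. ∎

As $T\to\infty$, $\mathfrak C_T^2/T$ tends to $\exp(\sup_{q\in\mathcal Q}\mathsf H_{1/2}(q))$, where $\mathsf H_{1/2}(q)=2\log\sum_u\sqrt{q(u)}$. So for any uncertainty sets, the regret is governed by the largest Rényi entropy of a path. Unconstrained dynamics give the order $\sqrt{(|\mathcal S||\mathcal A|)^HT}$, the rate obtained for adversarial transitions in [21].

### B. Direct sums and contextual bandits

The *direct sum* of $k$ problems starts each episode with an action that selects the problem to be played. Its policies are the pairs $(i,\pi)$ with $\pi\in\mathcal P^i$. The agent may devote all its episodes to a single component, yet it must pay for learning all of them.

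**Theorem 4.** *The direct sum of any $k$ problems satisfies*
$$\mathfrak M_T\ge\frac16\ \max_{n_1+\dots+n_k=T}\ \sum_{i=1}^k\mathfrak M^i_{n_i}.$$

*Proof.* In Lemma 4 take $\alpha=1$ and $\beta(i)=\mathbf 1\{I=i\}$, where $\mathbb P(I=i)=n_i/T$. Then $\mathbb P(N_i\ge n_i)\ge\frac12$. Apply Theorem 1 to the sum and to each component. ∎

As an example, let the context be uniform on $d$ points. Let the actions be the pairs $(i,b)$ with $i\le k$ and $b\in\{0,1\}$. A policy fixes $i$ and lets $b$ depend arbitrarily on the context, so there are $k2^d$ policies.

Lemma 4 applies as above, because it does not depend on the order in which $i$ and the context appear. By Theorem 3, each component has minimax regret of order $\min\{n,\sqrt{dn}\}$. The whole problem therefore has minimax regret of order $\min\{T,\sqrt{kdT}\}$, where the upper bound also comes from Theorem 3. The order $\sqrt{|\mathcal A|T\log(|\mathcal P|/|\mathcal A|)}$ for bandits with expert advice, proved in [22], is thus one instance of a general principle.

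### C. MDPs with additive Markov rewards

Consider an MDP with a known Markov kernel and any finite policy class $\mathcal P$. In each episode, the environment chooses means $r_{t,h}(s,a)\in[0,1]$. The agent observes independent Bernoulli rewards with these means along its path and collects their sum. Let $\mathfrak M_T^{\rm add}$ be the minimax regret.

Let $\mathfrak V_T^\circ$ be the capacity of the one-stage problem whose actions are the triples $(h,s,a)$ and whose policies are the occupancy measures
$$d^\pi(h,s,a)=\frac1H\,\mathbb P^\pi(S_h=s,A_h=a),\qquad\pi\in\mathcal P .$$

**Corollary 2.** *For every kernel, policy class and $T$, $\ \mathfrak V_T^\circ/3\le\mathfrak M_T^{\rm add}\le H\,\mathfrak V_T^\circ$.*

*Proof.* For the upper bound, fix a prior, as in Proposition 1. From each episode, keep only the triple and the reward of one uniformly chosen stage, and run Thompson sampling on this record. The record is a Thompson process for the one-stage problem. The Bayesian regret in the MDP is $H$ times its one-stage Bayesian regret, so it is at most $H\mathfrak V_T^\circ$.

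For the lower bound, an agent for the MDP yields a one-stage agent as follows. Draw a stage $h$ uniformly and simulate the episode with zero rewards at all other stages. At stage $h$, play the visited triple in the one-stage problem and pass on its reward.

Against any one-stage environment, the simulation is an interaction with a valid adaptive MDP environment. The regret against $\pi$ equals the one-stage regret against $d^\pi$. Theorem 1 completes the proof. ∎

If only stage $H$ is rewarded, the same argument with $h=H$ removes the factor $H$. Theorem 2 then gives the exact leading term.

## VI. Conclusion

Against adaptive environments with unrestricted rewards, the route through duality and Thompson sampling loses at most a factor of three. This holds for every policy class and every number of episodes. For known dynamics, the route loses nothing to leading order.

Three questions remain. The first is the best constant in Theorem 1. The second is whether the factor $H$ in Corollary 2 can be removed by a different capacity. The third is to find a counterpart for stationary and oblivious environments, which cannot adjust their prices to what the agent has learned.
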